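# A Direct Proof of the Error Bound for the Linearly Relaxed Approximate Linear Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearly relaxed approximate linear program (LRALP) replaces the constraints of the approximate linear program of a Markov decision process by a few nonnegative combinations of them. Lakshminarayanan, Bhatnagar and Szepesvári bounded its error through the fixed point of an auxiliary contraction. We give a short proof that needs neither the contraction nor any earlier error bound, and that lowers the coefficient of the approximation error from 2.5 to 1. The original statement needs a correction: as printed, it fails on an example with one state. We prove it under the original hypotheses, with the relaxation error that the original proof actually uses. We also recover the printed inequality when the relaxation keeps all actions at selected states. Both constants in the new bound are optimal.

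**Keywords:** Markov decision processes, approximate linear programming.

## I. Introduction

The optimal value function $J^*$ of a Markov decision process (MDP) solves a linear program with one variable per state and one constraint per state-action pair. For large MDPs, both numbers have to be reduced. The approximate linear program (ALP) of Schweitzer and Seidmann [SS85] reduces the first by searching in the span of a few basis functions. De Farias and Van Roy [FV03] bounded its error by a multiple of $\varepsilon$, the distance from $J^*$ to this span. They later reduced the number of constraints by sampling, with a guarantee that depends on an idealized sampling distribution [FV04].

Lakshminarayanan and Bhatnagar [LB15] allowed arbitrary nonnegative combinations of the constraints and introduced contraction operators to analyse the resulting program. Lakshminarayanan, Bhatnagar and Szepesvári [LBS17] developed this analysis into a weighted-norm bound, their Theorem IV.1, which is our subject. Their proof defines an operator $\hat\Gamma$ by one linear program per state and shows that it is a monotone contraction. It then compares the fixed point of $\hat\Gamma$ with the LRALP solution, through a further family of linear programs, and separately with $J^*$. It also invokes the bound of [FV03]. Shariff and Szepesvári [ShS20] use the theorem, without reproving it, to plan with a set of core states. We know of no simpler proof in the literature.

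Our main contribution is a proof that works directly with a feasible point of the LRALP. One comparison shows that no feasible point lies far below $J^*$. The shift construction of [FV03] supplies a feasible point that is not far above $J^*$. Together, these two facts give the bound.

The theorem cannot be proved exactly as printed, because it is false for some constraint weights (Proposition IV.3). The last step of its proof identifies $\hat\Gamma J^*$ with a function $J^*_{\rm LRA}$, and the two can differ when suboptimal actions receive weight. We therefore prove two statements, both with a better constant:

- the bound with $\hat\Gamma J^*$ in place of $J^*_{\rm LRA}$, for all nonnegative weights (Theorem IV.1);
- the printed bound whenever the identification is valid, and the printed bound with one explicit extra term in general (Corollary IV.2).

Statements about [LBS17] refer to the arXiv version of April 2017. The journal version, as quoted in [ShS20, Appendix A.1], has 3 in place of 2.5.

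## II. Background

We use the notation of [LBS17]. The MDP has states $\mathcal S=\{1,\dots,S\}$, actions $\mathcal A=\{1,\dots,A\}$, reward vectors $g_a\in[0,1]^S$, stochastic transition matrices $P_a$, and discount factor $\alpha\in(0,1)$. Inequalities and maxima of vectors are componentwise. Put
$$T_aJ=g_a+\alpha P_aJ,\qquad TJ=\max_a T_aJ .$$
The optimal value function satisfies $J^*=TJ^*$ [Put94]. An action $a$ is *optimal at* $s$ if $(T_aJ^*)(s)=J^*(s)$.

Let $HJ\in\mathbb R^{SA}$ be the stack of $T_1J,\dots,T_AJ$, and let $EJ\in\mathbb R^{SA}$ be the stack of $A$ copies of $J$. The Bellman equation gives
$$HJ^*\le EJ^*. \tag{1}$$

For a probability vector $c$ and a positive vector $\psi$, define
$$\|J\|_{1,c}=\sum_s c(s)|J(s)|,\qquad \|J\|_{\infty,\psi}=\max_s\frac{|J(s)|}{\psi(s)},\qquad \beta_\psi=\alpha\max_a\|P_a\psi\|_{\infty,\psi}.$$
Since $P_a$ is nonnegative and $\alpha P_a\psi\le\beta_\psi\psi$, for every $t\ge0$ we have
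$$J\le J'+t\psi\quad\Longrightarrow\quad HJ\le HJ'+\beta_\psi t\,E\psi. \tag{2}$$
The main proof uses nothing about the MDP beyond (1) and (2).

## III. The Linearly Relaxed ALP

Let $\Phi\in\mathbb R^{S\times k}$ be the matrix of basis functions, and let $\mathcal V$ be its column span. The ALP minimizes $c^\top J$ over $J\in\mathcal V$ subject to $EJ\ge HJ$. Given a nonnegative matrix $W\in\mathbb R_+^{SA\times m}$, the LRALP is
$$\min\{c^\top J:\ J\in\mathcal V,\ W^\top EJ\ge W^\top HJ\}. \tag{LRALP}$$
We write $J_{\rm LRA}$ for any of its solutions.

The effect of the relaxation is measured by three lower envelopes:
$$
\begin{aligned}
J^*_{\rm ALP}(s)&=\inf\{J(s):\ J\in\mathcal V,\ J\ge J^*\},\\
J^*_{\rm LRA}(s)&=\inf\{J(s):\ J\in\mathcal V,\ W^\top EJ\ge W^\top EJ^*\},\\
\hat J^*(s)&=\inf\{J(s):\ J\in\mathcal V,\ W^\top EJ\ge W^\top HJ^*\}.
\end{aligned}
$$
The first two appear in the statement of [LBS17, Theorem IV.1]. The third is the function $\hat\Gamma J^*$ that appears in its proof. (The display defining $\hat\Gamma$ there has a stray $E$ in front of $H$. We follow the form used in the rest of that proof.)

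If $\mathcal V$ contains a positive vector, all three sets are nonempty. From the definitions and (1),
$$J^*\le J^*_{\rm ALP},\qquad \hat J^*\le J^*_{\rm LRA}\le J^*_{\rm ALP}.$$

## IV. Main Results

Throughout, we make the assumptions of [LBS17]: $c$ is a probability vector, $W$ is nonnegative, and $\psi\in\mathcal V$ is positive with $\beta_\psi<1$. Let
$$\varepsilon=\min_{J\in\mathcal V}\|J^*-J\|_{\infty,\psi}.$$
The inequality printed in [LBS17] is
$$\|J^*-J_{\rm LRA}\|_{1,c}\le\frac{2c^\top\psi}{1-\beta_\psi}\Big(2.5\,\varepsilon+\|J^*_{\rm ALP}-J^*_{\rm LRA}\|_{\infty,\psi}\Big). \tag{3}$$
As in that paper, we assume that the envelope appearing in a bound is finite, since otherwise the bound says nothing.

**Theorem IV.1 (Error bound for the LRALP).** *If $\hat J^*$ is finite, then the LRALP has a solution, and every solution satisfies*
$$\|J^*-J_{\rm LRA}\|_{1,c}\le\frac{2c^\top\psi}{1-\beta_\psi}\Big(\varepsilon+\|J^*_{\rm ALP}-\hat J^*\|_{\infty,\psi}\Big).$$

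The proof is in Section V. When $W$ is the identity, $\hat J^*=J^*_{\rm ALP}$, and the theorem is exactly the ALP bound of [FV03, Theorem 3]. This confirms the suggestion in [LBS17] that their larger coefficient of $\varepsilon$ came from the analysis.

To express the result through $J^*_{\rm LRA}$, let $\gamma_W$ be the least $\gamma\ge0$ such that
$$W^\top(EJ^*-HJ^*)\le\gamma\,W^\top E\psi .$$
It is finite because $\psi$ is positive. It measures the average suboptimality, relative to $\psi$, of the actions entering the worst column of $W$.

**Corollary IV.2.** *Suppose that $J^*_{\rm LRA}$ is finite.*

*(i) For every nonnegative $W$,*
$$\|J^*-J_{\rm LRA}\|_{1,c}\le\frac{2c^\top\psi}{1-\beta_\psi}\Big(\varepsilon+\|J^*_{\rm ALP}-J^*_{\rm LRA}\|_{\infty,\psi}+\gamma_W\Big).$$

*(ii) If $\hat J^*=J^*_{\rm LRA}$, then (3) holds with 1 in place of 2.5. This is the case if $W$ gives weight only to optimal actions. It is also the case if each column of $W$ selects a single state-action pair and every selected state is selected with at least one optimal action. In particular, it is the case if all $A$ constraints are kept at each state of some subset of $\mathcal S$.*

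*Proof.* (i) If $J\in\mathcal V$ satisfies $W^\top EJ\ge W^\top HJ^*$, then $W^\top E(J+\gamma_W\psi)\ge W^\top EJ^*$. Hence $\hat J^*\le J^*_{\rm LRA}\le\hat J^*+\gamma_W\psi$. Now apply Theorem IV.1 and the triangle inequality.

(ii) The first assertion is Theorem IV.1. If only optimal actions have weight, then $W^\top HJ^*=W^\top EJ^*$. In the selection case, the constraints defining $\hat J^*$ and those defining $J^*_{\rm LRA}$ both say that $J(s)\ge J^*(s)$ at every selected state $s$. ∎

The selection case includes the state sampling of [FV04] and the core-state relaxation of [ShS20]. For general $W$, some correction to (3) is unavoidable.

**Proposition IV.3.** *Inequality (3) is false in general, and it remains false if its constants are replaced by any others.*

*Proof.* Take one state and two actions, with $g_1=0$ and $g_2=1$. Let $\Phi=\psi=c=1$ and $W=(1,1)^\top$. Then $\beta_\psi=\alpha$, $\varepsilon=0$, and
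$$J^*=J^*_{\rm ALP}=J^*_{\rm LRA}=\frac1{1-\alpha},$$
so the right side of (3) is zero. The only constraint of the LRALP is $2J\ge1+2\alpha J$. Thus $J_{\rm LRA}=J^*/2$, and the left side of (3) is positive. ∎

In this example $\hat J^*=J^*-\tfrac12$, so the identity $\hat\Gamma J^*=J^*_{\rm LRA}$ fails. Also $\gamma_W=\tfrac12$, and the error equals $\gamma_W/(1-\alpha)$. The extra term in Corollary IV.2(i) therefore has the right order.

## V. Proof of Theorem IV.1

Write $\beta=\beta_\psi$ and $\Delta=\|J^*_{\rm ALP}-\hat J^*\|_{\infty,\psi}$. Since $J^*_{\rm ALP}\ge J^*$, we have $\hat J^*\ge J^*-\Delta\psi$.

**No feasible point is far below $J^*$.** Let $J$ be feasible for the LRALP, and let $t$ be the least nonnegative number with $J^*\le J+t\psi$. By (2), $W\ge0$ and feasibility,
$$W^\top HJ^*\le W^\top HJ+\beta t\,W^\top E\psi\le W^\top E(J+\beta t\psi).$$
So $J+\beta t\psi\in\mathcal V$ belongs to the set that defines $\hat J^*$. It follows that
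$$J+\beta t\psi\ge\hat J^*\ge J^*-\Delta\psi .$$
The minimality of $t$ gives $t\le\beta t+\Delta$. Hence
$$J\ge J^*-\frac{\Delta}{1-\beta}\,\psi. \tag{4}$$

**Some feasible point is not far above $J^*$.** Choose $V\in\mathcal V$ with $|V-J^*|\le\varepsilon\psi$. Put $d=2\varepsilon/(1-\beta)$ and $U=V+(d-\varepsilon)\psi\in\mathcal V$. Since $d-2\varepsilon=\beta d$,
$$J^*+\beta d\psi\le U\le J^*+d\psi .$$
By (2) and (1), $HU\le E(J^*+\beta d\psi)\le EU$, so $U$ is feasible. The LRALP is thus a feasible linear program, and it is bounded below by (4). It therefore has a solution, and every solution satisfies
$$c^\top(J_{\rm LRA}-J^*)\le c^\top(U-J^*)\le\frac{2\varepsilon}{1-\beta}\,c^\top\psi. \tag{5}$$

**Combining the two.** By (4),
$$|J_{\rm LRA}-J^*|\le J_{\rm LRA}-J^*+\frac{2\Delta}{1-\beta}\,\psi .$$
Multiply by $c^\top$ and apply (5). ∎

**Remark V.1 (Origin of the steps).** The point $U$ is the one constructed in [FV03]. The splitting of the absolute value in the last step, and the use of shifts by $\psi$ in the constraints defining $\hat\Gamma$, come from [LBS17]. Taking the least $t$ is the usual device for proving comparison principles. The new step is to apply that device directly to a feasible point. This yields (4) without the contraction property, the fixed point, or the two comparisons with the fixed point.

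**Remark V.2 (A second repair).** One can keep $J^*_{\rm LRA}$ and change the program instead, imposing $W^\top EJ\ge W^\top ETJ$. This maximizes over actions before combining states, and the feasible set is still a polyhedron. The map $ET$ satisfies (2), and it satisfies (1) with equality. The proof above, with $ET$ in place of $H$, therefore gives (3) for this program, for every nonnegative $W$ and with 1 in place of 2.5.

## VI. Illustration

The first two examples show that neither coefficient in Theorem IV.1 can be lowered. In both, $\psi=\mathbf 1$, so $\beta_\psi=\alpha$. We keep the notation $\Delta$ from Section V.

**The coefficient of $\varepsilon$.** This is the known worst-case tightness of the ALP bound (see [Pet10]). Take one action and two states, both of which move to state 1, with rewards $(0,1)$. Let $\Phi=\mathbf 1$, $W=I$ and $c=(1,0)^\top$. Then $J^*=(0,1)^\top$, $\varepsilon=\frac12$ and $\Delta=0$. The solution is $J_{\rm LRA}=\mathbf 1/(1-\alpha)$, and its error is exactly $2\varepsilon/(1-\alpha)$.

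**The coefficient of $\Delta$.** Take two absorbing states and two actions, with $g_1=\mathbf 0$ and $g_2=\mathbf 1$. Let $\Phi=I$ and $c=(1-p,p)^\top$ with $0<p<1$. Keep three constraints: action 1 at state 1, action 2 at state 2, and the $c$-average of the two constraints of action 2. Then $\varepsilon=0$ and $\hat J^*=J^*-(1,0)^\top$, so $\Delta=1$.

In the variable $x=(1-\alpha)(J-J^*)$, the LRALP minimizes $c^\top x$ subject to
$$x_1\ge-1,\qquad x_2\ge0,\qquad c^\top x\ge0 .$$
One solution is $x=(-1,(1-p)/p)^\top$. Its error is $2(1-p)/(1-\alpha)$, which tends to the bound $2\Delta/(1-\alpha)$ as $p\to0$.

**Conic covers.** Return to a general MDP and a general $\psi$. Suppose that the LRALP keeps all $A$ constraints at each state of a set $\mathcal S_0$. Suppose also, as proposed in [LBS17], that every row of $\Phi$ is a nonnegative combination of the rows indexed by $\mathcal S_0$. Then an element of $\mathcal V$ that is nonnegative on $\mathcal S_0$ is nonnegative everywhere.

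Let $V$ be as in Section V. If $J\in\mathcal V$ and $J\ge J^*$ on $\mathcal S_0$, then $J-V+\varepsilon\psi\ge0$ on $\mathcal S_0$, and hence everywhere. Since also $V+\varepsilon\psi\ge J^*$,
$$V-\varepsilon\psi\le\hat J^*\le J^*_{\rm ALP}\le V+\varepsilon\psi .$$
Thus $\Delta\le2\varepsilon$, which for $\psi=\mathbf 1$ is [ShS20, Lemma 6]. Theorem IV.1, (4) and (5) now give
$$\|J^*-J_{\rm LRA}\|_{1,c}\le\frac{6\varepsilon\,c^\top\psi}{1-\beta_\psi},\qquad |c^\top J_{\rm LRA}-c^\top J^*|\le\frac{2\varepsilon\,c^\top\psi}{1-\beta_\psi}.$$
The corresponding estimate for the optimal value in [ShS20, Theorem 5] has the constant 10 in place of 2.

## VII. Conclusion

The error bound for the LRALP follows from a lower bound on all feasible points and an upper bound on one of them. The argument covers every nonnegative $W$ and gives optimal constants, provided that the relaxation error is measured with $W^\top HJ^*$. Measuring it with $W^\top EJ^*$, as in the printed statement, is valid when all actions are kept at selected states. In general it overlooks the loss from combining optimal and suboptimal actions, which $\gamma_W$ accounts for.
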